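# Importance Sampling Estimation for the Current Policy: Minimax Rates for Nearby Gaussian Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent draws $t$ actions from successively adapted policies and asks for the expected payment of the policy it has reached. The balanced importance sampling estimator of Wawrzyński and Pacut was analyzed for a policy fixed in advance. When all the policies are close, its error bound is of order $1/t$. We determine when this bound can be extended to the current policy, and what replaces it otherwise.

We consider bounded scalar payments and Gaussian policies $N(\theta_i,I_n)$ with $|\theta_i-\theta_j|\le\omega(|i-j|)\le1$, where $\omega$ is a modulus of continuity. The estimator sees the whole experience but must serve every adaptation rule. Up to absolute constants, the minimax mean-squared error is $1/t+\sum_{k<t}\omega(k)^2/(k+t/n)^2$. For $\omega(k)=(k/t)^H$ and $n\le t$, it exceeds $1/t$ by a factor of order $1$, $1+\log n$ or $n^{1-2H}$ according as $H$ is above, at or below $1/2$. One estimator attains all these rates without knowing $\omega$. A non-Gaussian example shows that a logarithmic loss can persist when the adaptation rule is known.

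**Keywords:** Estimation, Importance Sampling, Minimax Lower Bounds, Reinforcement Learning.

## 1 Introduction

A reinforcement learning algorithm can use each observation once, or it can store its observations and return to them. Importance sampling makes the second option attractive, since it turns the outcomes of old policies into an assessment of a new one. Wawrzyński and Pacut [13] proposed to weight each stored sample by the reciprocal of its expected squared density ratio. In their bound, every sample from a nearby policy is worth a constant fraction of a fresh sample.

That analysis fixes the assessed policy before the data are drawn. The policy that matters most to a learning agent is its current one, which has been computed from those data. The resulting bias is studied by Eckman and Feng [5] and by Ying et al. [14], who show that it need not vanish as the database grows.

Two remedies are in use. Montenegro et al. [12] control the error over all candidate policies by a covering argument, at a price that grows with the dimension. Momentum estimators [4, 10] avoid that price by discarding old samples, and their error is governed by the length of single policy steps. See [8] for a recent general treatment of the second approach.

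Here we find the best error that any estimator can guarantee for the Gaussian policies used in [13], as long as the policies stay within unit distance of each other. The answer holds for every sample size, dimension and modulus of the policy's movement. It can be polynomially smaller than the guarantees of both remedies, and polynomially larger than the bound of [13]. The lower bound concerns estimators that, like those of [13], do not depend on the adaptation rule.

Sec. 2 defines the minimax problem and Sec. 3 reviews the existing estimators. Sec. 4 introduces a new estimator and bounds its error. Sec. 5 shows that the bound is tight. Sec. 6 gives an example with a known rule, and Sec. 7 concludes. The proofs are in the Appendix.

## 2 Problem formulation

Let $\varphi(\cdot\,;\theta)$ be the density of $N(\theta,I)$ on $\mathbb R^n$. Any other fixed nonsingular covariance reduces to this case by a linear change of variables. At moments $i=1,\dots,t$ the agent draws an *action*
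$$a_i\sim\varphi_i=\varphi(\cdot\,;\theta_i)$$
and receives a *payment* $d(a_i)$, where $d:\mathbb R^n\to[-1,1]$ is an unknown measurable function. We put $\theta_1=0$. An *adaptation rule* determines each later $\theta_i$ as a measurable function of the earlier parameters, actions and payments. The value of a policy is
$$D(\theta)=\int d(a)\varphi(a;\theta)\,\mathrm da,$$
and the quantity to be estimated is $D(\theta_t)$.

A *modulus* is a nondecreasing subadditive function $\omega:\{0,1,2,\dots\}\to[0,1]$ with $\omega(0)=0$. A rule *obeys* $\omega$ if always
$$|\theta_i-\theta_j|\le\omega(|i-j|),\qquad 1\le i,j\le t. \tag{1}$$
Monotonicity and subadditivity lose nothing, since the largest displacement within $k$ steps has both properties. The condition $\omega\le1$ is a real restriction. It selects the situation most favorable to importance sampling, in which every stored sample comes from a nearby policy.

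An *estimator* is a measurable function of the record $(\theta_i,a_i,d(a_i))_{i\le t}$. We study
$$R_{t,n}(\omega)=\inf_{\widehat D}\ \sup_{d,\ \text{rules obeying }\omega}\mathcal E\big(\widehat D-D(\theta_t)\big)^2 .$$
The supremum is over pairs, so the rule may embody knowledge about $d$ that the estimator lacks. We will compare $R_{t,n}(\omega)$ with
$$\Psi_{t,n}(\omega)=\frac1t+\sum_{k=1}^{t-1}\frac{\omega(k)^2}{(k+t/n)^2}. \tag{2}$$

Throughout, $|\cdot|$ is the Euclidean norm and $\|X\|_p=(\mathcal E|X|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Existing Estimators

The expected squared density ratio is
$$\kappa(\theta,\theta')=\int\frac{\varphi(a;\theta)^2}{\varphi(a;\theta')}\,\mathrm da,$$
which equals $\exp|\theta-\theta'|^2$ for Gaussian policies. With zero baseline, the optimized balanced estimator of [13] is
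$$\frac{\sum_i d(a_i)\frac{\varphi(a_i;\theta)}{\varphi_i(a_i)}\kappa(\theta,\theta_i)^{-1}}{\sum_i\kappa(\theta,\theta_i)^{-1}}.$$
The error bound stated there for a fixed $\theta$ is
$$\mathcal E\Big(\sum_{i=1}^t\kappa(\theta,\theta_i)^{-1}\Big)^{-1}. \tag{3}$$
We use (3) only as a benchmark. If $\theta_t$ is substituted for $\theta$, then under (1) it lies between $1/t$ and $e/t$, whatever $n$ and $\omega$ are.

**Covering.** The substitution can be justified by controlling a suitably truncated estimator over a whole ball of parameters, as is done for gradients in [12]. Covering a ball in $\mathbb R^n$ leads to a guarantee of order $n/t$, apart from logarithms.

**Momentum.** The recursion of [4, 10], written for values instead of gradients, is
$$\widehat D_i=\gamma_i\widehat D_{i-1}+d(a_i)\Big(1-\gamma_i\frac{\varphi_{i-1}(a_i)}{\varphi_i(a_i)}\Big).$$
With tuned $\gamma_i$ its guarantee is of order $1/t+\omega(1)$. This does not depend on $n$, but it takes no advantage of cancellation between successive steps.

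## 4 Two-Way Estimators

We apply importance sampling in both directions of time. Let
$$m=\lceil t/n\rceil-1,\qquad r=t-m.$$
New samples, reweighted toward older policies, will estimate $D(\theta_r)$. Stored samples, reweighted toward the latest policies, will estimate $D(\theta_t)-D(\theta_r)$.

**The backward part.** Put $\varphi_0=0$ and
$$f_i=\sum_{j=1}^{\min(i,r)}\frac{\varphi_j-\varphi_{j-1}}{t-j+1},\qquad \widehat B=\sum_{i=1}^t d(a_i)\frac{f_i(a_i)}{\varphi_i(a_i)}. \tag{4}$$
Each change of policy is thus assessed, in equal shares, by all the samples drawn after it. The use of several earlier reference points is related to nested variance reduction [15].

**The forward part.** Let $s=1/(16n)$, and let $\widetilde\varphi(\cdot\,;y)$ be the density of $N(y,(1-s)I)$. For $y,w\in\mathbb R^n$ define
$$X_i(y,w)=d(a_i)\frac{\langle w,\nabla_y\widetilde\varphi(a_i;y)\rangle}{\varphi_i(a_i)}.$$
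If $\theta_t=\theta_r$, put $\widehat F=0$. Otherwise let $\rho$ be the law of
$$(y,w)=\Big(\vartheta+\sqrt s\,Z,\ \ \frac{\theta_t-\theta_r}{|\theta_t-\theta_r|}+\frac{Z'}{\sqrt n}\Big),$$
where $\vartheta$ is uniform on the segment $[\theta_r,\theta_t]$, the vectors $Z,Z'$ are standard normal, and all three are independent. With $\beta=\sqrt{n/t}$ and $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, put
$$\widehat F=\frac{|\theta_t-\theta_r|}{\beta t}\sum_{i=1}^t\int\psi(\beta X_i)\,\mathrm d\rho. \tag{5}$$
Soft truncation combined with Gaussian perturbation is the method of Catoni and Giulini [3]. Here the perturbation of $y$ exactly restores the variance removed from $\widetilde\varphi$, so it introduces no bias.

The *two-way estimator* is $\widehat B+\widehat F$.

**Proposition 1** *For all $t,n\ge1$, every modulus $\omega$, every rule obeying $\omega$ and every $d$ with $|d|\le1$,*
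$$\mathcal E\big(\widehat B+\widehat F-D(\theta_t)\big)^2\le C\,\Psi_{t,n}(\omega).$$

The estimator does not involve $\omega$. For a given $t$, the sum (4) can be accumulated as the observations arrive, provided that the old parameters are kept. Stored samples are needed only to account for the last $m$ policy steps, and for $n\ge t$ they are not needed at all.

## 5 Tightness of the Bound

**Proposition 2** *For all $t,n\ge1$ and every modulus $\omega$,*
$$R_{t,n}(\omega)\ge c\,\Psi_{t,n}(\omega).$$

The example behind the proof has payments $\sin(\langle v,a\rangle+\text{noise})$ with a small unknown vector $v$. At geometrically spaced moments the agent takes a noisy measurement of the current error in the estimate of $v$. It conceals the sign and strength of that measurement by a random rotation, and moves in the resulting direction. The old samples then carry no information about the rotation, and too few new samples remain to recover it. An error in $v$ of squared length about $n/t$ leaves room to do this at every time scale between $t/n$ and $t$.

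A dimension-dependent cost of adaptivity is also known in regression with adaptively chosen covariates [11]. In our problem the samples alone cause no such cost, since any fixed nearby policy can be assessed with error $O(1/t)$.

Propositions 1 and 2 together give
$$R_{t,n}(\omega)\asymp\frac1t+\sum_{k=1}^{t-1}\frac{\omega(k)^2}{(k+t/n)^2}.$$
In particular, the benchmark (3) is attainable up to a constant for the current policy in all dimensions if and only if $\sum_{k<t}\omega(k)^2/k^2=O(1/t)$.

For an illustration, let $\omega(k)=\min\{1,(k/t)^H\}$ for $k\ge1$, where $0\le H\le1$. Put $N=\min(n,t)$. Summing (2) gives, with constants depending only on $H$,
$$R_{t,n}(\omega)\asymp\frac1t\times\begin{cases}1,&H>1/2,\\ 1+\log N,&H=1/2,\\ N^{1-2H},&H<1/2.\end{cases}$$
The critical exponent $H=1/2$ is the scaling of a random walk. At this exponent and with $n$ of order $\sqrt t$, covering and momentum both guarantee about $t^{-1/2}$. The minimax error is of order $(\log t)/t$.

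## 6 An Example with a Known Rule

The formulation in [13] treats the adaptation rule as known, although the estimators there do not use it. Proposition 2 does not apply to estimators designed for one rule, and we do not determine the minimax error of that problem for Gaussian policies. The following example shows that knowing the rule does not, in general, restore (3).

**Proposition 3** *For every sufficiently large $t$ there are a finite action set, a family of policies on it and a single adaptation rule with two properties.*

1. *Always $\kappa(\theta_i,\theta_j)\le1+|i-j|/t$ for all $i,j\le t$.*
2. *Every estimator, even one designed for this rule, has $\mathcal E(\widehat D-D(\theta_t))^2\ge c(\log t)/t$ for some $d$ with values in $\{-1,1\}$.*

In this example the benchmark (3) at $\theta=\theta_t$ is at most $2/t$. The order $(\log t)/t$ is exact: under property 1, estimator (4) with $r=t$ attains it for any family of policies. This is shown in Step 1 of the proof of Proposition 1.

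## 7 Summary

For Gaussian policies within unit distance of each other, we have found the minimax error of assessing the current policy, in the worst case over bounded payments and adaptation rules with a given modulus. The rate $1/t$ of balanced importance sampling extends to the current policy in every dimension when the modulus is $(k/t)^H$ with $H>1/2$. For $H\le1/2$, every estimator loses a factor that grows with the dimension until the dimension reaches $t$. The two-way estimator loses no more than this, up to a constant.

## Appendix

We write $\Psi$ for $\Psi_{t,n}(\omega)$. Other auxiliary symbols are local to each proof.

### Proof of Proposition 1

Denote $\|f\|_{(i)}^2=\int f^2/\varphi_i$.

*Step 1. We bound the error of $\widehat B$.* The $j$-th increment in (4) occurs in exactly $t-j+1$ of the functions $f_i$. Hence $\sum_if_i=\varphi_r$ and
$$\widehat B-D(\theta_r)=\sum_{i=1}^t\Big(d(a_i)\frac{f_i(a_i)}{\varphi_i(a_i)}-\int d(a)f_i(a)\,\mathrm da\Big).$$
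Since $f_i$ is determined before $a_i$ is drawn, the summands are martingale differences. The mean-squared error is therefore at most $\sum_i\mathcal E\|f_i\|_{(i)}^2$. With $i'=\min(i,r)$, summation by parts gives
$$f_i=\frac{\varphi_{i'}}t+\sum_{1\le j<i'}\frac{\varphi_{i'}-\varphi_j}{(t-j)(t-j+1)}. \tag{6}$$

For $|\theta-\theta_i|\le1$ and $u\in\mathbb R^n$,
$$\|\langle u,\nabla_\theta\varphi(\cdot\,;\theta)\rangle\|_{(i)}^2=e^{|\theta-\theta_i|^2}\big(|u|^2+\langle u,\theta-\theta_i\rangle^2\big)\le2e|u|^2 .$$
Integration along a segment yields $\|\varphi_{i'}-\varphi_j\|_{(i)}\le\sqrt{2e}\,\omega(t-j)$. Also $\|\varphi_{i'}\|_{(i)}\le\sqrt e$. Putting $k=t-j$ in (6), we obtain
$$\|f_i\|_{(i)}\le\frac{\sqrt e}t+\sqrt{2e}\sum_{\max(t-i,m)<k<t}\frac{\omega(k)}{k(k+1)}.$$
The dual Hardy inequality [9, Theorem 331] states that $\sum_{l\ge1}(\sum_{k\ge l}x_k/k)^2\le4\sum_kx_k^2$. It gives
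$$\mathcal E\big(\widehat B-D(\theta_r)\big)^2\le\frac{2e}t+16e\sum_{m<k<t}\frac{\omega(k)^2}{(k+1)^2}\le64e\,\Psi, \tag{7}$$
because $k>m$ implies $k\ge t/n$.

For any family of policies we have $\|\varphi_i\|_{(i)}=1$ and $\|\varphi_i-\varphi_j\|_{(i)}^2=\kappa(\theta_j,\theta_i)-1$. Under property 1 of Proposition 3, the same calculation with $r=t$ therefore gives the bound $2/t+(8/t)\sum_{k<t}k/(k+1)^2$, as claimed in Sec. 6.

*Step 2. We compute the moments of $X_i$.* For fixed $(y,w)$, the conditional mean of $X_i(y,w)$ given the past is
$$G(y,w)=\int d(a)\langle w,\nabla_y\widetilde\varphi(a;y)\rangle\,\mathrm da .$$
Its conditional second moment is at most $V_i(y,w)=\|\langle w,\nabla_y\widetilde\varphi(\cdot\,;y)\rangle\|_{(i)}^2$. Put $x=y-\theta_i$ and $b=(1+s)/(1-s)$. Completing the square gives
$$V_i=\frac{e^{(1+1/b)|x|^2/2}}{(1-s)^2(1-s^2)^{n/2}}\Big(\frac{|w|^2}b+\frac{\langle w,x\rangle^2}{b^2}\Big)\le2|w|^2e^{2|x|^2}.$$

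Suppose $\theta_t\ne\theta_r$. Under $\rho$ we have $2|x|^2\le4+4s|Z|^2$, while $|w|^2$ is independent of $x$ and has mean $2$. Hence
$$\int V_i\,\mathrm d\rho\le4e^4(1-8s)^{-n/2}\le4\sqrt2\,e^4=:V_0 .$$
The convolution of $N(0,sI)$ and $N(0,(1-s)I)$ is $N(0,I)$. Averaging $G$ over $Z,Z'$ thus gives the derivative of $D$ at $\vartheta$ along the segment, and so
$$\int G\,\mathrm d\rho=\frac{D(\theta_t)-D(\theta_r)}{|\theta_t-\theta_r|}. \tag{8}$$
Finally, let $\rho_0=N(0,sI)\otimes N(0,I/n)$. By convexity of relative entropy and $|\vartheta|\le1$,
$$\mathrm{KL}(\rho\,\|\,\rho_0)\le\frac1{2s}+\frac n2\le9n.$$

*Step 3. We bound the error of $\widehat F$.* Since $e^{\pm\psi(x)}\le1\pm x+x^2/2$, successive conditioning shows that each of
$$M_\pm=\int\exp\sum_{i=1}^t\Big(\pm\psi(\beta X_i)\mp\beta G-\tfrac12\beta^2V_i\Big)\,\mathrm d\rho_0$$
has expectation at most $1$. Thus $\Lambda=\log\max(1,M_+,M_-)$ satisfies $P(\Lambda>x)\le2e^{-x}$ and $\mathcal E\Lambda^2\le4$.

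The variational inequality $\int h\,\mathrm d\rho\le\mathrm{KL}(\rho\|\rho_0)+\log\int e^h\,\mathrm d\rho_0$ holds for each realization of the data, so it applies to our data-dependent $\rho$. It yields
$$\Big|\sum_i\int\psi(\beta X_i)\,\mathrm d\rho-\beta t\int G\,\mathrm d\rho\Big|\le\tfrac12\beta^2tV_0+9n+\Lambda .$$
We divide by $\beta t=\sqrt{nt}$ and use (5), (8) and $|\theta_t-\theta_r|\le\omega(m)$ to obtain
$$\mathcal E\big(\widehat F-D(\theta_t)+D(\theta_r)\big)^2\le C\,\omega(m)^2\,n/t. \tag{9}$$

If $m=0$, the right side vanishes. Otherwise $m<t/n\le2m$. There are at least $m/2$ integers $k\in[m/2,m]$, and each satisfies $\omega(k)\ge\omega(m)/2$ and $k+t/n\le3m$. Hence
$$\Psi\ge\frac{\omega(m)^2}{72m}\ge\frac{\omega(m)^2n}{72t}.$$
Together with (7) and (9), this proves the proposition. ∎

### Proof of Proposition 2

We may assume $n\le t$. Indeed, for $n>t$ we can let the payments and the rule use only $t$ coordinates. The other coordinates are independent noise, which does not help an estimator, and $\Psi_{t,n}\le4\Psi_{t,t}$. We may also clip all estimators to $[-1,1]$.

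*Step 1. We pass to an experiment with noise.* Let $F$ be a random affine function on $\mathbb R^n$. In the *noisy experiment*, action $a_i$ produces $z_i=F(a_i)+\xi_i$ with independent $\xi_i\sim N(0,1)$, and the payment is $\sin z_i$. The agent must satisfy (1), but it may use $F$, the past $z_i$ and private random variables. The target is
$$\overline D=e^{-1/2}\int\sin F(a)\,\varphi_t(a)\,\mathrm da.$$
We claim that a lower bound on the mean-squared error in this experiment, averaged over $F$, is also a lower bound on $R_{t,n}(\omega)$.

Partition $\mathbb R^n$ into cubes $Q$ of side $\varepsilon<1$. Each has probability at most $\varepsilon$ under every policy. Draw independent $\xi_Q\sim N(0,1)$ and put $d(a)=\sin(F(a)+\xi_Q)$ for $a\in Q$. Run the same agent with $z_i=F(a_i)+\xi_Q$ for $a_i\in Q$. Once $F$, all $\xi_Q$ and the private variables are fixed, we have a payment function and a deterministic rule obeying $\omega$.

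The two experiments can be coupled to agree unless a cube is visited twice, which has probability at most $t^2\varepsilon$. Given $F$ and the run, including the $z_i$, the variables $\xi_Q$ of unvisited cubes remain independent standard normal. Hence $D(\theta_t)-\overline D$ has conditional mean at most $2t\varepsilon$ in absolute value and conditional variance at most $\varepsilon$. Letting $\varepsilon\to0$ proves the claim.

As a first application, take $\theta_i\equiv0$ and $F\equiv\pm1/(2\sqrt t)$ with a fair sign. The two laws of $(a_i,z_i)_{i\le t}$ have relative entropy $1/2$, hence total variation distance at most $1/2$. The two targets differ by at least $c/\sqrt t$. Therefore
$$R_{t,n}(\omega)\ge c/t. \tag{10}$$

*Step 2. We choose the time scales.* Let $k_0=\lceil t/n\rceil\le2t/n$. If $k_0=t$, then $\Psi\le5/t$ and (10) suffices. Otherwise denote

1. $k_j=2^jk_0$ for $0\le j\le J$, where $J$ is the largest index with $k_J<t$, and $k_{-1}=0$;
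2. $\ell_j=\omega(k_j)-\omega(k_{j-1})$ and $h_j=\ell_j/\sqrt{k_j}$;
3. $S=\sum_jh_j^2$;
4. $p_j=t/(4nk_j)$, so that $\sum_jp_j\le1/2$.

Split the sum in (2) into the ranges $k\le k_0$ and $k_j<k\le2k_j$. Subadditivity gives $\Psi\le1/t+8\sum_j\omega(k_j)^2/k_j$. Moreover,
$$\frac{\omega(k_j)}{\sqrt{k_j}}=\sum_{l\le j}2^{-(j-l)/2}h_l .$$
Young's convolution inequality then yields $\Psi\le1/t+94S$. In view of (10), it remains to prove $R_{t,n}(\omega)\ge cS$ when $S\ge1/t$.

*Step 3. We define the agent.* Let $\delta\le10^{-3}$ be an absolute constant to be fixed in Step 7, and let $\lambda=t/\delta$. Take $F(a)=\langle v,a\rangle$ with $v\sim N(0,I/\lambda)$.

The agent maintains a pair $(\mu,\Sigma)$, initially $(0,I/\lambda)$. Write $(\mu_i,\Sigma_i)$ for its value just before action $i$, and $\mu_{t+1}$ for the final value of $\mu$. After action $i$ it puts
$$\sigma_i^2=1+a_i^T\Sigma_ia_i,\qquad K_i=\Sigma_ia_i/\sigma_i^2$$
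and performs the update
$$\mu\leftarrow\mu+K_i(z_i-\langle a_i,\mu\rangle),\qquad\Sigma\leftarrow\Sigma-\sigma_i^2K_iK_i^T. \tag{11}$$

After the update for action $t-k_j$ it also performs *measurement $j$*. It draws fresh independent variables $\alpha_j\sim N(0,1)$ and $N_j,N_j'\sim N(0,I)$, and computes
$$W_j=\Sigma^{-1/2}(v-\mu),\qquad g_j=\sqrt{p_j}\,W_j+\sqrt{1-p_j}\,N_j,$$
$$\gamma_j=g_j\sin\alpha_j+N_j'\cos\alpha_j,\qquad\gamma_j'=g_j\cos\alpha_j-N_j'\sin\alpha_j.$$
It then updates
$$\mu\leftarrow\mu+\sqrt{p_j}\,\Sigma^{1/2}g_j,\qquad\Sigma\leftarrow(1-p_j)\Sigma, \tag{12}$$
and selects the direction $b_j=\gamma_j/\max(|\gamma_j|,\sqrt n)$.

The policies are $\theta_i=0$ for $i\le t-k_J$, and afterwards
$$\theta_{t-k+1}=\theta_{t-k}+\big(\omega(k)-\omega(k-1)\big)b_j\qquad\text{for }k_{j-1}<k\le k_j.$$
Since $|b_j|\le1$ and $\omega(k)-\omega(k')\le\omega(k-k')$ for $k\ge k'$, condition (1) holds. Also $\theta_t=\sum_j\ell_jb_j$, and $0\prec\Sigma\preceq I/\lambda$ at all times.

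*Step 4. We identify the law of the experiment.* The *history* consists of all pairs $(a_i,z_i)$ and triples $(\alpha_j,\gamma_j,\gamma_j')$ produced so far. By induction, the conditional law of $v$ given the history is $N(\mu,\Sigma)$. For (11) this is the usual Gaussian conditioning. For (12), observing $(\alpha_j,\gamma_j,\gamma'_j)$ is equivalent to observing $(\alpha_j,g_j,N_j')$. Given the preceding history, $W_j$ is standard normal, and given also $g_j$ it has law $N(\sqrt{p_j}\,g_j,(1-p_j)I)$.

The same observation shows that $(\alpha_j,g_j,N'_j)$ is standard normal given the preceding history. By rotation invariance, so is $(\alpha_j,\gamma_j,\gamma_j')$. Consequently all the variables
$$a_i-\theta_i,\qquad\eta_i=\frac{z_i-\langle a_i,\mu_i\rangle}{\sigma_i},\qquad\alpha_j,\qquad\gamma_j,\qquad\gamma_j' \tag{13}$$
are mutually independent and standard normal. Since $|\theta_i|\le1$, any random vector $y$ such that $(y,\theta_i)$ is independent of $a_i-\theta_i$ satisfies
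$$\mathcal E\langle a_i,y\rangle^2\le2\,\mathcal E|y|^2 . \tag{14}$$

Each update (11) lowers $\mathcal E\operatorname{tr}\Sigma$ by at most $\mathcal E|a_i|^2/\lambda^2\le2n/\lambda^2$. All the updates (12) together lower the trace by at most $n/(2\lambda)$. Thus $\mathcal E\operatorname{tr}\Sigma\ge n/(4\lambda)$ at every stage. Since $\Sigma^{1/2}\succeq\sqrt\lambda\,\Sigma$,
$$\mathcal E\operatorname{tr}\Sigma^{1/2}\ge\frac n{4\sqrt\lambda}. \tag{15}$$

*Step 5. We derive an information inequality.* We follow the argument of van Trees [7]. Give the estimator all of $Y=\big((a_i,z_i)_i,(\gamma_j,\gamma_j')_j\big)$, which determines the record. Consider first the estimation of $x=\langle v,\theta_t\rangle$, and put
$$\bar x=\mathcal E(x\,|\,Y,\alpha)=\langle\mu_{t+1},\theta_t\rangle .$$

The quantities $\theta_i,\sigma_i,K_i$ and all values of $\Sigma$ are functions of $Y$. For fixed $Y$, the means $\mu_i$ depend on $\alpha$ affinely through $g_j=\gamma_j\sin\alpha_j+\gamma_j'\cos\alpha_j$. They are therefore bounded in $\alpha$, with bounded derivatives. By (13), the density of $\alpha$ given $Y$ is proportional to
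$$\exp\Big(-\tfrac12|\alpha|^2-\tfrac12\sum_i\eta_i^2\Big).$$

Let $\partial=\sum_jh_j\,\partial/\partial\alpha_j$ at fixed $Y$, and put $u_i=\partial\mu_i$. Applying $\partial$ to the logarithm of this density gives
$$T=-\langle h,\alpha\rangle+\sum_{i=1}^t\eta_i\frac{\langle a_i,u_i\rangle}{\sigma_i}.$$
The terms are orthogonal by (13), so (14) gives $\mathcal ET^2\le S+2\sum_{i\le t}\mathcal E|u_i|^2$.

For any square-integrable $\hat x(Y)$, integration by parts in $\alpha$ gives $\mathcal E[(\hat x-\bar x)T]=\mathcal E\langle u_{t+1},\theta_t\rangle$. Hence
$$\|\hat x-x\|_2\ge\|\hat x-\bar x\|_2\ge\frac{\mathcal E\langle u_{t+1},\theta_t\rangle}{\big(S+2\sum_{i\le t}\mathcal E|u_i|^2\big)^{1/2}}. \tag{16}$$

*Step 6. We evaluate the right side of (16).* The vector $u=\partial\mu$ starts at zero. Update (11) subtracts $K_i\langle a_i,u_i\rangle$ from it. Update (12) adds
$$U_j=h_j\sqrt{p_j}\,\Sigma^{1/2}N_j',\qquad\text{where }N_j'=\gamma_j\cos\alpha_j-\gamma_j'\sin\alpha_j .$$

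We have
$$|K_i|^2\le\frac{a_i^T\Sigma_ia_i}{\lambda\sigma_i^4}\le\frac1{4\lambda},\qquad|\langle K_i,y\rangle|\le|\langle a_i,\Sigma_iy\rangle|.$$
By (14) and the Cauchy–Schwarz inequality, update (11) multiplies $\mathcal E|u|^2$ by at most $1+4/\lambda+1/(2\lambda)$. The product of $t$ such factors is at most $e^{5\delta}\le2$.

Since $N_j'$ is centered and independent of the preceding history, update (12) raises $\mathcal E|u|^2$ by at most $h_j^2p_jn/\lambda=\delta h_j^2/(4k_j)$. Exactly $k_j$ actions follow measurement $j$. Therefore
$$\sum_{i\le t}\mathcal E|u_i|^2\le\delta S/2. \tag{17}$$

For the numerator of (16), write
$$\mathcal E\langle u_{t+1},\theta_t\rangle=\sum_{j,l}\ell_l\,\mathcal E\langle U_j,b_l\rangle-\sum_i\mathcal E\big[\langle K_i,\theta_t\rangle\langle a_i,u_i\rangle\big]. \tag{18}$$
The terms with $j\ne l$ vanish, because whichever of $U_j,b_l$ is produced later has mean zero given the history before it.

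For $j=l$, put $M=\max(|\gamma_j|,\sqrt n)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathcal E\frac{|\gamma_j|^2}M\ge\frac{n^2}{\mathcal E(|\gamma_j|^2M)}\ge\frac{n^2}{\sqrt{3n^2\cdot2n}}=\sqrt{n/6}.$$
Using independence, rotation invariance, $\mathcal E\cos\alpha_j=e^{-1/2}$ and (15), we get
$$\mathcal E\langle U_j,b_j\rangle=h_j\sqrt{p_j}\,e^{-1/2}\,\frac{\mathcal E\operatorname{tr}\Sigma^{1/2}}n\,\mathcal E\frac{|\gamma_j|^2}M\ge\frac{\sqrt\delta\,\ell_j}{8\sqrt{6e}\,k_j}.$$
The first sum in (18) is therefore at least $\sqrt\delta\,S/33$.

By (13), $a_i-\theta_i$ is independent of $(\Sigma_i,\theta_i,\theta_t)$, because the policies are functions of the $\gamma_j$ alone. So (14) applies both to $y=\Sigma_i\theta_t$ and to $y=u_i$. The second sum in (18) is thus at most
$$\frac2\lambda\sum_{i\le t}\|u_i\|_2\le\frac{2\delta}t\sqrt{t\delta S/2}\le\sqrt2\,\delta^{3/2}S$$
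in absolute value, where we used (17) and $S\ge1/t$. Since $\delta\le10^{-3}$, formulas (16)–(18) give
$$\|\hat x-x\|_2\ge\sqrt{\delta S}/41. \tag{19}$$

*Step 7. We return from $x$ to the value of the policy.* We have $\overline D=e^{-(1+|v|^2)/2}\sin x$ and $|x|\le|v|$. Hence $|\sqrt e\,\overline D-x|\le|x|\,|v|^2$. Since $n/\lambda\le\delta$, Hölder's inequality gives
$$\|\sqrt e\,\overline D-x\|_2\le C\delta\|x\|_4 .$$

It remains to bound $\|x\|_4$. We have $|\langle v,b_j\rangle|\le|\langle v,\gamma_j\rangle|/\sqrt n$. Given $v$ and $\alpha_j$, the vector $\gamma_j-\sqrt{p_j}\,W_j\sin\alpha_j$ is centered normal with covariance at most $I$. As $W_j$ is standard normal,
$$\|\langle v,b_j\rangle\|_4\le\frac{\sqrt{p_j}\,\|v\|_8\|W_j\|_8+C\|v\|_4}{\sqrt n}\le C\,\frac{\sqrt{np_j}+1}{\sqrt\lambda}\le C\sqrt{\delta/k_j}.$$

Changing the signs of $\alpha_j$ and $N_j'$ changes the sign of $b_j$. Thus the terms of $x=\sum_j\ell_j\langle v,b_j\rangle$, in chronological order, are martingale differences for the filtration generated by $v$ and the history. For martingale differences $\Delta_j$, Burkholder's inequality [2] and Minkowski's inequality give $\|\sum_j\Delta_j\|_4^2\le C\sum_j\|\Delta_j\|_4^2$. Hence $\|x\|_4\le C\sqrt{\delta S}$, with $C$ independent of $\delta$.

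For any estimator $\widehat D$, apply (19) to $\hat x=\sqrt e\,\widehat D$. This gives
$$\sqrt e\,\|\widehat D-\overline D\|_2\ge\Big(\frac1{41}-C\delta\Big)\sqrt{\delta S}.$$
Fix $\delta$ so that $C\delta\le1/82$. By Step 1, $R_{t,n}(\omega)\ge cS$. ∎

### Proof of Proposition 3

We use parity functions for which the data leave exactly two candidates, a device from Elder's work on adaptive data analysis [6].

*Step 1. We define the actions and payments.* Let $k$ range over the powers of two in $[t^{2/5},t^{1/2}]$. Denote
$$\tau_k=t-2k,\qquad\nu_k=\tau_k/k,\qquad r_k=\lfloor\nu_k\rfloor.$$
For each $k$ take $\lceil\sqrt{\nu_k}\rceil$ disjoint *blocks of scale $k$*, each a copy of the vector space $\mathbb F_2^{r_k+1}$. The initial policy spreads mass $1/k$ uniformly over each such block. All the blocks together have mass $O(t^{-1/10})$. The remaining mass goes to one further action with payment $1$.

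On each block let $d(a)=(-1)^{z\cdot a}$, where the vectors $z$ are uniform and independent across blocks.

*Step 2. We define the rule.* After $\tau_k$ actions, the rule selects the first block of scale $k$ in which the drawn actions span a hyperplane. If there is none, or if the payments in that block fit no $z$, it does nothing at this scale.

Otherwise exactly two vectors $z$ fit the payments. Their payment functions agree on the hyperplane and are opposite off it. Let $f$ be the first of the two in a fixed order, and let $\bar f$ be its average off the hyperplane. A parity function is constant or balanced on a coset, so $\bar f\in\{-1,0,1\}$. Put $g=f$ off the hyperplane and $g=-\bar f$ on it. Then $|g|\le1$, and $g$ averages to zero over the block.

The rule multiplies the initial probabilities in this block by $1+sg$. The number $s$ rises from zero by $1/(4\sqrt t)$ in each of the next $k$ steps, and then stays at $s_k=k/(4\sqrt t)\le1/4$.

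The periods of movement of different scales are disjoint. If $l_k\le k$ steps of scale $k$ occur between moments $i$ and $j$, then
$$\kappa(\theta_i,\theta_j)-1\le\sum_k\frac43\cdot\frac{l_k^2}{16t}\cdot\frac1k\le\frac{|i-j|}t .$$
This proves property 1.

*Step 3. We show that each scale often remains unresolved.* Call $k$ *unresolved* if a block of scale $k$ is selected and is not visited after moment $\tau_k$. The masses of the blocks never change, so the blocks visited at successive moments are independent and identically distributed.

The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ [1]. We apply this to the total number of visits to blocks of scale $k$ up to moment $\tau_k$. It follows that their visit counts are jointly within $O(t^{-1/10})$ of independent $\mathrm{Poisson}(\nu_k)$ variables. By Stirling's formula, each such variable equals $r_k$ with probability at least $c/\sqrt{\nu_k}$. For large $t$, some block therefore has exactly $r_k$ visits with probability at least $c$.

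Up to moment $\tau_k$, the actions within these blocks are uniform. The probability that $r_k$ uniform vectors in $\mathbb F_2^{r_k+1}$ are linearly independent exceeds $1/2$. Finally, the selected block is avoided in the last $2k$ steps with probability $(1-1/k)^{2k}\ge1/16$. Hence each $k$ is unresolved with probability at least $c$.

*Step 4. We bound the posterior variance.* The rule is a function of the record, so the record has the same probability under all payment functions consistent with it. Given the record, the vectors $z$ are therefore independent and uniform on their consistent sets.

For an unresolved $k$, the selected block contributes to $D(\theta_t)$ a known amount plus $\pm(\bar f+s_k)/(2k)$, with a fair sign. Since $|\bar f+s_k|\ge s_k$, the variance of this contribution is at least $1/(64t)$.

There are at least $c\log t$ scales. The expected posterior variance of $D(\theta_t)$ is thus at least $c(\log t)/t$. This is a lower bound on the error of every estimator averaged over $d$, and hence on its error for some $d$. ∎
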